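\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}

\begin{document}

\title{Learn the Ranking Only: A Short Proof of Bounded Excess AoI for LocMW under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local-sensing-aware Max-Weight scheduling (LocMW) is an online learning policy for reducing the age of information (AoI) in collaborative perception. Ma \textit{et al.} bounded its cumulative excess AoI over the best stationary randomized policy by $\mathcal{O}(\sqrt{T\log T})+o(T)$ over $T$ slots, assuming persistent excitation and a stochastic Lipschitz condition on the scheduling index. We give a simpler proof, which yields more. In their model, with bounded demand, reliable broadcasts, and a fixed observation delay, persistent excitation alone implies that the cumulative excess AoI is bounded by a constant. The constant depends on the system but not on $T$. The reason is that, while the parameter estimates are accurate, the pigeonhole principle confines the integer-valued state to a finite set. On that set, a small estimation error cannot reverse the order of two indices, and therefore costs nothing. The proof needs neither a Lipschitz bound on the index nor a second-moment bound on the AoI.
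\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} infrastructure-assisted collaborative perception (CP), a base station (BS) broadcasts sensor data about road areas that vehicles cannot see. Only $K$ of the $B$ areas can be broadcast in each slot, so the BS must decide where fresh data matter most. Its reports from the vehicles arrive $d$ slots late, and the traffic statistics have to be learned during operation.

Ma \textit{et al.}~\cite{ma} formulated this task as an age-of-information (AoI) minimization problem and proposed Local-sensing-aware Max-Weight scheduling (LocMW). Their main theorem \cite[Theorem~5]{ma} states that the cumulative excess AoI of LocMW over the best stationary randomized policy satisfies
\begin{equation}\label{eq:old}
R_T=\mathcal{O}\Big(KL_d^{\mathrm L}\sqrt{T\log(BT)}\Big)+o(T).
\end{equation}
It assumes persistent excitation, together with a local stochastic Lipschitz condition on the index with constant $L_d^{\mathrm L}$.

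Their proof charges every slot for the numerical error in the index. Bounding that error takes the Lipschitz condition, a mean-square convergence rate for the estimator (stated there without proof), a uniform second-moment bound on the AoI, and a separate treatment of large estimation errors. The scheduler, however, uses only the \textit{order} of the indices. This suggests two questions:
\begin{itemize}
\item \textbf{Q1.} \textit{Can a small estimation error change that order at all?}
\item \textbf{Q2.} \textit{If it cannot, how much does learning cost?}
\end{itemize}

We answer both within the model of \cite{ma}, keeping its excitation assumption and leaving the policy unchanged. Our contributions are the following.
\begin{itemize}
\item We show that LocMW schedules $K$ areas with the largest \textit{true} indices whenever its last $B+d+2$ estimates lie within a fixed radius of the true parameters. The argument is deterministic and allows ties.
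\item We deduce that $\sup_T R_T<\infty$, using Azuma's inequality at this one radius. This proves \eqref{eq:old} with its first term removed and with $o(T)$ replaced by a constant, without the Lipschitz condition. The constant is system-dependent and not explicit.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:char} reduces the excess AoI to a per-slot loss. Section~\ref{sec:locmw} describes LocMW and proves the guarantee, and Section~\ref{sec:conclusion} concludes. Two short lemmas are proved in the appendices. No result of \cite{ma} is used.

\section{Related Work}\label{sec:related}

\subsection{Max-Weight Scheduling for AoI}
Kadota \textit{et al.}~\cite{kadota18} and Kadota and Modiano~\cite{kadota19} analyzed randomized and Max-Weight policies for AoI, the latter through Lyapunov drift. Zhao and Kadota~\cite{zhao} showed that Max-Weight driven by conditional-mean age estimates performs at least as well as the optimal randomized policy. Ma \textit{et al.}~\cite{ma} carried this comparison over to CP. Proposition~\ref{prop:drift} below is their drift computation, which we retain and prove for completeness. Finite-state behavior is also familiar in AoI scheduling over reliable channels with known parameters, for example in the cyclic policies studied by Tripathi and Modiano~\cite{tripathi}.

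\subsection{Learning with Bounded Regret}
Substituting current estimates into a known-parameter control rule is classical; see Mandl~\cite{mandl}. Bounded regret was obtained in other models by Stahlbuhk \textit{et al.}~\cite{stahlbuhk} for queue lengths, and by Atay \textit{et al.}~\cite{atay} and Abd-Elmagid \textit{et al.}~\cite{abd} for AoI.

The closest argument is that of Krishnasamy \textit{et al.}~\cite{krishnasamy}. They proved constant regret for the empirical $c\mu$ rule by showing that it eventually has the correct priority order, and by weighing a linearly growing cost against an exponentially small failure probability. We borrow this outline. Their priorities are finitely many constants, assumed to be distinct, whereas the LocMW indices depend on an unbounded state and may tie. The step we add is that LocMW itself forces this state into a finite set.

\section{System Model and Problem Formulation}\label{sec:model}

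\subsection{System Model}
We use the model of \cite{ma}. Fix integers $1\le K\le B$ and $d\ge1$. In slot $t\ge1$, area $b\in\{1,\dots,B\}$ has $N_b(t)\le N_{\max}$ users who need it but cannot sense it, where $N_{\max}\ge1$. Their ages $a_{b,i}(t)$ are counted in slots, so the aggregate AoI $A_b(t)=\sum_{i=1}^{N_b(t)}a_{b,i}(t)$ is a nonnegative integer. The initial AoI has finite mean.

Let $u_b(t)\in\{0,1\}$ indicate a broadcast of area $b$, which always succeeds. Let $X_{b,i}(t)\in\{0,1\}$ indicate that user $i$ is still in this population in slot $t+1$, when $\omega_b(t+1)$ new users join with age $1$. Then
\begin{equation}\label{eq:dyn}
\begin{aligned}
N_b(t+1)&=\textstyle\sum_i X_{b,i}(t)+\omega_b(t+1),\\
A_b(t+1)&=(1-u_b(t))\textstyle\sum_i X_{b,i}(t)a_{b,i}(t)+N_b(t+1).
\end{aligned}
\end{equation}
Given the history $\F_t$ of all states through slot $t$, each $X_{b,i}(t)$ has mean $\rho_b>0$, and $\omega_b(t+1)$ has mean $\mu_b$. Dependence across users and areas is allowed. Hence
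\begin{equation}\label{eq:mean}
\begin{aligned}
\E[N_b(t+1)|\F_t]&=\rho_bN_b(t)+\mu_b,\\
\E[A_b(t+1)|\F_t]&=\rho_b(1-u_b(t))A_b(t)+\rho_bN_b(t)+\mu_b.
\end{aligned}
\end{equation}
In particular, $\E[N_b(t)]$ converges geometrically to $\lambda_b\triangleq\mu_b/(1-\rho_b)$. The unknown parameter $\bth_b^*=[\rho_b,\mu_b]^\top$ lies in a known set $\Theta=[0,\rho_{\max}]\times[0,\mu_{\max}]$ with $\rho_{\max}<1$. We write $\bth^*=(\bth_b^*)_b$.

A policy is \textit{admissible} if $\sum_bu_b(t)\le K$ and $\mathbf u(t)$ is $\F_{\max\{t-d,1\}}$-measurable for all $t$. Any private random seed of the BS is included in $\F_1$.

\subsection{Problem Formulation}
Suppose that area $b$ is scheduled with probability $\eta_b$ in each slot, independently of the past states and decisions. By \eqref{eq:mean}, the expected sum AoI then converges to
\begin{equation}\label{eq:f}
f(\bet;\bth^*)\triangleq\sum_{b=1}^B\frac{\mu_b}{(1-\rho_b)(1-\rho_b+\rho_b\eta_b)}.
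\end{equation}
The same formula defines $f(\bet;\bth)$ for every $\bth\in\Theta^B$. Let $\bet(\bth)$ be a minimizer of $f(\cdot\,;\bth)$ over $\mathcal P_K\triangleq\{\bet\in[0,1]^B:\sum_b\eta_b\le K\}$. If all entries of $\bth$ are positive, $f(\cdot\,;\bth)$ is strictly convex and the minimizer is unique. Its KKT conditions are the water-filling rule used in \cite{ma}.\footnote{That rule may be undefined at an estimate with a zero entry. Our proof works with any choice of $\bet\in[0,1]^B$ at such an estimate.}

Put $\bet^*\triangleq\bet(\bth^*)$ and $c_b\triangleq1-\rho_b+\rho_b\eta_b^*$. The benchmark is $C^{\mathrm R,*}\triangleq f(\bet^*;\bth^*)=\sum_b\lambda_b/c_b$, and the cumulative excess AoI is
\begin{equation}
R_T\triangleq\bigg[\sum_{t=1}^T\sum_{b=1}^B\E[A_b(t)]-TC^{\mathrm R,*}\bigg]^+ .
\end{equation}

\section{Characterization of Cumulative Excess AoI}\label{sec:char}
For $t>d$, define the \textit{true index} and the \textit{loss} by
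\begin{equation}\label{eq:w}
\begin{aligned}
w_b(t)&\triangleq\frac{\rho_b}{c_b}\,\E[A_b(t)|\F_{t-d}],\\
\ell(t)&\triangleq\sum_{b=1}^Bw_b(t)\big(\eta_b^*-u_b(t)\big).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:drift}
Under any admissible policy, there is a constant $C_0$ such that $R_T\le C_0+\sum_{t=d+1}^T\E[\ell(t)^+]$ for all $T$.
\end{proposition}

\begin{IEEEproof}
Substitute $\rho_b(1-u_b)=1-c_b+\rho_b(\eta_b^*-u_b)$ in \eqref{eq:mean} and take expectations. For $t>d$, the decision $u_b(t)$ is $\F_{t-d}$-measurable, so
\begin{equation*}
\begin{aligned}
\E[A_b(t)]-\frac{\lambda_b}{c_b}
={}&\frac{\E[A_b(t)-A_b(t+1)]}{c_b}+\frac{\E[N_b(t+1)]-\lambda_b}{c_b}\\
&+\E\big[w_b(t)(\eta_b^*-u_b(t))\big].
\end{aligned}
\end{equation*}
Sum over $d<t\le T$. The first term telescopes to at most $\E[A_b(d+1)]/c_b$, and the second decays geometrically. Summing over $b$ and adding the finite cost of the first $d$ slots gives the claim.
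\end{IEEEproof}

\textbf{Insights:} \textit{A slot in which $K$ areas with the largest true indices are scheduled has $\ell(t)\le0$, because this choice maximizes $\sum_bw_b(t)\eta_b$ over $\mathcal P_K$. Only the remaining slots need attention.}

\section{Local-sensing-aware Max-Weight Policy}\label{sec:locmw}

\subsection{The LocMW Framework}
After an arbitrary admissible warm-up in slots $1,\dots,d$, LocMW~\cite{ma} performs three steps in each slot $t>d$.

\textbf{\textit{Step 1. Estimation:}} With $\mathbf x_b(\tau)=[N_b(\tau-1),1]^\top$, $\mathbf V_b(n)=\sum_{\tau=2}^n\mathbf x_b(\tau)\mathbf x_b(\tau)^\top$, and a fixed $\zeta>0$, it computes the ridge estimate
\begin{equation}\label{eq:ridge}
\tilde\bth_b(t)=\big(\zeta\mathbf I+\mathbf V_b(t-d)\big)^{-1}\sum_{\tau=2}^{t-d}\mathbf x_b(\tau)N_b(\tau).
\end{equation}
The Euclidean projection of $\tilde\bth_b(t)$ onto $\Theta$ is denoted by $\hat\bth_b(t)=[\hat\rho_b(t),\hat\mu_b(t)]^\top$.

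\textbf{\textit{Step 2. Prediction:}} Starting from $\hat N_b(t-d)=N_b(t-d)$ and $\hat A_b(t-d)=A_b(t-d)$, it computes, for $\tau=t-d,\dots,t-1$,
\begin{equation}\label{eq:pred}
\begin{aligned}
\hat N_b(\tau+1)&=\hat\rho_b(t)\hat N_b(\tau)+\hat\mu_b(t),\\
\hat A_b(\tau+1)&=\hat\rho_b(t)(1-u_b(\tau))\hat A_b(\tau)+\hat N_b(\tau+1).
\end{aligned}
\end{equation}

\textbf{\textit{Step 3. Scheduling:}} Breaking ties arbitrarily, it broadcasts $K$ areas with the largest indices
\begin{equation}\label{eq:index}
W_b(t)=\frac{\hat\rho_b(t)\hat A_b(t)}{1-\hat\rho_b(t)+\hat\rho_b(t)\,\eta_b(\hat\bth(t))}.
\end{equation}
Note that the denominator lies in $[1-\rho_{\max},1]$.

Steps 2 and 3 express the index as $W_b(t)=\phi_b(\mathbf z_b(t);\hat\bth(t))$, where the function $\phi_b$ does not depend on $t$ and
\begin{equation*}
\mathbf z_b(t)\triangleq\big(A_b(t-d),N_b(t-d),u_b(t-d),\dots,u_b(t-1)\big)
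\end{equation*}
is an integer vector. All entries of $\mathbf z_b(t)$ are $\F_{t-d}$-measurable. Conditioning \eqref{eq:mean} on $\F_{t-d}$ therefore shows that \eqref{eq:pred}, run with $\bth^*$, produces $\E[N_b(\tau)|\F_{t-d}]$ and $\E[A_b(\tau)|\F_{t-d}]$. Thus
\begin{equation}\label{eq:true}
w_b(t)=\phi_b(\mathbf z_b(t);\bth^*).
\end{equation}

\subsection{Performance Guarantee}
Our only assumption beyond the model is \cite[Assumption~2]{ma}, written with constants common to all areas.

\begin{assumption}[Persistent Excitation]\label{ass:pe}
There are constants $\alpha>0$ and $n_0\ge1$ such that, almost surely, $\mathbf V_b(n)\succeq\alpha n\mathbf I$ for all $b$ and all $n\ge n_0$.
\end{assumption}

This forces $\mu_b>0$. Otherwise $\sum_t\E[N_b(t)]<\infty$, and the upper-left entry of $\mathbf V_b(n)$ would almost surely stay bounded.

Let $\delta(t)\triangleq\max_b\|\hat\bth_b(t)-\bth_b^*\|_2$ be the estimation error. The first lemma below is the pigeonhole step, and the second is a direct application of Azuma's inequality.

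\begin{lemma}\label{lem:bounded}
For each $\rho_0>0$ there is a constant $M$ with the following property under LocMW. If $t>B+d+1$ and $\hat\rho_b(s)\ge\rho_0$ for all $b$ and all $t-B-1\le s<t$, then $A_b(t)\le M$ for all $b$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bounded}.
\end{IEEEproof}

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{ass:pe}, if $n\ge n_0$ and $\alpha rn\ge4\zeta(1+\mu_{\max})$, then
\begin{equation*}
\Pr\{\delta(n+d)>r\,|\,\F_1\}\le4B\exp\Big(-\frac{\alpha^2r^2n}{8N_{\max}^4}\Big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

\begin{proposition}\label{prop:exact}
Let $m\triangleq B+d+1$. Under Assumption~\ref{ass:pe}, there is a constant $r>0$ with the following property. If $t>m+d$ and $\delta(s)\le r$ for all $t-m\le s\le t$, then in slot $t$ LocMW schedules $K$ areas with the largest true indices, so that $\ell(t)\le0$.
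\end{proposition}

\begin{IEEEproof}
The function $f$ is continuous on the compact set $\mathcal P_K\times\Theta^B$. Hence every limit point of $\bet(\bth)$ as $\bth\to\bth^*$ minimizes $f(\cdot\,;\bth^*)$, and so equals the unique minimizer $\bet^*$. It follows that each $\phi_b(\mathbf z;\cdot)$ is continuous at $\bth^*$.

Take $M$ from Lemma~\ref{lem:bounded} with $\rho_0=\frac12\min_b\rho_b$. Only finitely many vectors $\mathbf z$ have first entry at most $M$. By continuity, we can choose $r\in(0,\rho_0]$ such that every strict inequality between two of the corresponding numbers $\phi_b(\mathbf z;\bth^*)$, $1\le b\le B$, remains true when $\bth^*$ is replaced by any $\bth\in\Theta^B$ with $\max_b\|\bth_b-\bth_b^*\|_2\le r$.

Now let $t$ be as in the statement. Since $\hat\rho_b(s)\ge\rho_b-r\ge\rho_0$ throughout the window, Lemma~\ref{lem:bounded} gives $A_b(t-d)\le M$ for all $b$. By \eqref{eq:true} and the choice of $r$,
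\begin{equation*}
w_b(t)>w_j(t)\quad\Longrightarrow\quad W_b(t)>W_j(t).
\end{equation*}
Thus no unscheduled area has a larger true index than a scheduled one.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model} and under Assumption~\ref{ass:pe}, LocMW satisfies
\begin{equation}
\sup_{T\ge1}R_T<\infty .
\end{equation}
In particular, \eqref{eq:old} holds.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:dyn}, $A_b(t)\le A_b(1)+tN_{\max}$. Hence
\begin{equation}\label{eq:crude}
\ell(t)\le\sum_{b=1}^Bw_b(t)\le tY,\quad
Y\triangleq\sum_{b=1}^B\frac{A_b(1)+N_{\max}}{1-\rho_{\max}},
\end{equation}
where $Y$ is integrable and $\F_1$-measurable. Fix $r$ as in Proposition~\ref{prop:exact}. For $t>m+d$, a positive loss requires $\delta(s)>r$ for some $t-m\le s\le t$. By Lemma~\ref{lem:tail}, there is therefore a $\kappa>0$ such that
\begin{equation*}
\E[\ell(t)^+]\le t\sum_{s=t-m}^t\E\big[Y\Pr\{\delta(s)>r|\F_1\}\big]=\mathcal O(te^{-\kappa t}).
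\end{equation*}
This is summable in $t$, and Proposition~\ref{prop:drift} finishes the proof.
\end{IEEEproof}

\begin{remark}\normalfont
Our constant depends, through $r$, on the smallest nonzero gap among finitely many index values. Like the system-dependent constants in the proof of \cite{ma}, it belongs to the $o(T)$ term of \eqref{eq:old}, so nothing further is needed to obtain \eqref{eq:old}.

A bound that does not involve this gap is also available if one grants the Lipschitz condition \cite[Assumption~3]{ma}. That condition gives $\max_b|W_b(t)-w_b(t)|\le\Gamma_d(t)\delta(t)$ whenever $\delta(t)\le r_{\bth}$, where $r_{\bth}>0$ is fixed and $\E[\Gamma_d(t)]\le L_d^{\mathrm L}$. Since $\sum_bW_b(t)(\eta_b^*-u_b(t))\le0$, we then have $\ell(t)\le2K\Gamma_d(t)\delta(t)$, as in \cite{ma}. Apply Lemma~\ref{lem:tail} with $n=t-d$ and radius $r_n=\alpha^{-1}N_{\max}^2\sqrt{24\log(Bn)/n}$. Together with \eqref{eq:crude}, it gives $\E[\ell(t)^+]\le2KL_d^{\mathrm L}r_n+4t\,\E[Y]/n^3$ for large $n$. Summing,
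\begin{equation*}
R_T\le\frac{20N_{\max}^2}{\alpha}\,KL_d^{\mathrm L}\sqrt{T\log(BT)}+\mathcal O(1).
\end{equation*}
\end{remark}

\begin{remark}\normalfont
With known parameters, $\ell(t)\le0$ for every $t>d$, so Proposition~\ref{prop:drift} alone gives $R_T\le C_0$. The mean-field lower bound of \cite{ma} is a separate statement under a different assumption. We neither use nor reprove it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that, in the model of Ma \textit{et al.} and under persistent excitation, LocMW accumulates only bounded excess AoI over the best stationary randomized policy. Accurate estimates keep the state in a finite set, where they already rank the areas correctly, and inaccurate estimates are exponentially rare. The argument relies on bounded demand, integer ages, and reliable broadcasts. It makes no claim about regret relative to the optimal state-dependent policy.

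\appendices
\section{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}
All actual and predicted demands are at most $H\triangleq N_{\max}+d\mu_{\max}$. By \eqref{eq:dyn} and \eqref{eq:pred}, both the actual and the predicted AoI of area $b$ therefore obey
\begin{equation}\label{eq:growth}
y(\tau+1)\le(1-u_b(\tau))\,y(\tau)+H .
\end{equation}
Among the $B+1$ slots $t-B-1,\dots,t-1$, some area $j$ is scheduled twice. Let $s\ge t-B$ be the later of the two slots. Apply \eqref{eq:growth}, from the earlier slot on, to the sequence that equals $A_j$ up to slot $s-d$ and then follows the prediction made in slot $s$. This gives $\hat A_j(s)\le BH$, and hence
\begin{equation*}
W_j(s)\le W_0\triangleq BH/(1-\rho_{\max}).
\end{equation*}

Now consider any area $b$. If it is scheduled in one of the slots $s-d,\dots,s$, then \eqref{eq:growth} gives $A_b(t)\le(B+d)H$. Otherwise, $j$ was preferred to $b$ in slot $s$, and \eqref{eq:pred} and \eqref{eq:index} give
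\begin{equation*}
\rho_0^{d+1}A_b(s-d)\le W_b(s)\le W_j(s)\le W_0 .
\end{equation*}
Since $t-(s-d)\le B+d$, in both cases
\begin{equation*}
A_b(t)\le M\triangleq W_0/\rho_0^{d+1}+(B+d)H .
\end{equation*}

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Azuma's inequality~\cite{azuma} states that a martingale $(S_n,\F_n)$ with $S_1=0$ and increments at most $c$ in absolute value satisfies $\Pr\{|S_n|\ge a\,|\,\F_1\}\le2e^{-a^2/(2nc^2)}$ for $a>0$. By \eqref{eq:mean}, each of the two coordinates of
\begin{equation*}
\mathbf S_b(n)\triangleq\sum_{\tau=2}^n\mathbf x_b(\tau)\big(N_b(\tau)-\mathbf x_b(\tau)^\top\bth_b^*\big)
\end{equation*}
is such a martingale, with $c=N_{\max}^2$. From \eqref{eq:ridge},
\begin{equation*}
\tilde\bth_b(n+d)-\bth_b^*=\big(\zeta\mathbf I+\mathbf V_b(n)\big)^{-1}\big(\mathbf S_b(n)-\zeta\bth_b^*\big).
\end{equation*}
Projection onto $\Theta$ does not increase the distance to $\bth_b^*$, and $\|\bth_b^*\|_2\le1+\mu_{\max}$. Assumption~\ref{ass:pe} thus yields
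\begin{equation*}
\delta(n+d)\le\max_b\frac{\|\mathbf S_b(n)\|_2}{\alpha n}+\frac r4 .
\end{equation*}
If $\delta(n+d)>r$, one of the $2B$ coordinates therefore exceeds $3\alpha rn/(4\sqrt2)>\alpha rn/2$ in absolute value. Azuma's inequality with $a=\alpha rn/2$ and a union bound give the claim.

\end{document}
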